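# Stepwise loss of reputation classes in indirect reciprocity under partial observation

Claude

*Autonomous unpublished manuscript*

## Abstract

When people judge one another privately and with errors, each person has a goodness, the share of the population that thinks well of them. If everyone sees every interaction, the norms Simple Standing and Shunning sort a large population of discriminators into infinitely many classes, each a sharp peak in the distribution of goodness. We ask which peaks survive when each individual sees each interaction independently with probability $\theta\in(0,1)$. For both norms, we prove that the equilibrium distribution has a density. Class $j$ survives as a power-law divergence of this density exactly when $\theta>1-c^j$, where $c$ is the equilibrium cooperation rate under Simple Standing and the equilibrium defection rate under Shunning. At fixed error rates each class has a unique threshold, so the classes vanish one at a time as $\theta$ decreases. We find these thresholds asymptotically for rare errors. We also determine the power of the population size with which each surviving peak grows in the individual-based model.

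## Introduction

In indirect reciprocity, people help those whom they regard as good, and they form these opinions by watching others [1]. If opinions are private and noisy, observers come to disagree [2–4]. Fujimoto and Ohtsuki [5] described this disagreement by the distribution of *goodness*, the fraction of the population that regards a given individual as good. Under Simple Standing (SS) and Shunning (SH), they found infinitely many peaks, which they called classes $1,2,3,\dots$. Each peak becomes a point mass in a large population. This description underlies later analyses of evolutionary stability [6–8].

The derivation of the classes assumes that everyone observes every interaction. The opposite extreme, a single observer, is also solvable [8, 9]. There, opinions are independent and no classes appear. The intermediate model was proposed as future work in [5]. Murase and Hilbe [8] treated it through the first two moments of goodness, which they obtained by simulation. To our knowledge, it has not been asked where and how the classes disappear between the two extremes.

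This study answers that question for SS and SH. The point masses are destroyed by any amount of missed observation, but finitely many classes remain as power-law divergences of a density (Theorem 1). As observation becomes rarer, these classes are lost one by one, each at a unique threshold (Theorem 2). The same exponents govern the histogram of a finite population (Theorem 3).

## Model

There are $N$ individuals. We write $\beta_{ji}=1$ if $j$ regards $i$ as good, and $\beta_{ji}=0$ otherwise. The goodness of $i$ is $p_i=N^{-1}\sum_j\beta_{ji}$.

In each step, a donor and a recipient are drawn independently and uniformly. Everyone is a discriminator, who intends to cooperate exactly with those he or she regards as good. The action is reversed with probability $e_1\in[0,1/2]$.

Each of the $N$ individuals then observes the interaction independently with probability $\theta\in(0,1)$. An observer judges the donor by the common norm, and this judgment is independently reversed with probability $e_2\in(0,1/2)$. The others keep their opinions. Under SS, a donor is judged bad exactly when he or she defects against someone the observer regards as good. Under SH, a donor is judged good exactly when he or she cooperates with such a person. These assumptions hold throughout.

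Under each norm, the verdict on one action does not depend on the recipient. We call that action *uncontested* and the other *contested*. Put

$$r=1-\theta,\quad \kappa=1-2e_1,\quad \lambda=1-2e_2,\quad q=\kappa\lambda,$$

$$\eta=\frac{1-q}{2}=e_1+e_2-2e_1e_2,\qquad \gamma=\lambda(1-e_1)<1.$$

A random donor cooperates with a recipient of goodness $p$ with probability $h(p)=e_1+\kappa p$. Let $w(p)$ be the probability of the contested action. A random observer approves of the uncontested action with probability $\mu_1$, and of the contested action with probability $\mu_1+\Delta p$ (Table 1).

| Norm | Uncontested action | $\mu_1$ | $\Delta$ | $w(p)$ | $\mathcal I$ | $L$ |
|---|---|---|---|---|---|---|
| SS | cooperation | $1-e_2$ | $-\lambda$ | $1-h(p)$ | $[e_2,1-e_2]$ | $1$ |
| SH | defection | $e_2$ | $\lambda$ | $h(p)$ | $[e_2,1/2]$ | $1/2$ |

**Table 1.** Notation for the two norms. The interval $\mathcal I\subset[0,L]$ is invariant under Eq. (1), and $w\ge\eta$ on it.

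We write $B(x,\varepsilon)=[x-\varepsilon,x+\varepsilon]$. The symbol $\asymp$ means equality up to positive constant factors. These factors, and constants $C$, may depend on the norm, $e_1,e_2,\theta$ and $x$, but not on $N$ or $\varepsilon$.

## Formulation of macroscopic dynamics

In an infinite population, a donor of goodness $p_D$ who meets a recipient of goodness $p_R$ acquires the goodness

$$p_D'=rp_D+\theta(\mu_1+\Delta Z),\qquad Z=\begin{cases}p_R&\text{with probability }w(p_R),\\0&\text{otherwise.}\end{cases}\tag{1}$$

Let $Q\phi$ be the law of $p_D'$ when $p_D$ and $p_R$ are independent with law $\phi$. The distribution of goodness obeys $\mathrm d\phi/\mathrm dt=Q\phi-\phi$. The proof of Theorem 3 justifies this description of the finite model at equilibrium.

The equilibrium is obtained by the standard contraction method [10]. Couple the variables $Z,Z'$ for recipients $p<p'$ in $\mathcal I$ by one uniform random number. Then $\mathrm E|Z-Z'|/(p'-p)$ equals $w(p')+\kappa p$ under SS and $w(p)+\kappa p'$ under SH. Both are at most $1-e_1$. Hence, in the Wasserstein-1 distance,

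$$\|Q\phi-Q\psi\|_{\rm W}\le(r+\theta\gamma)\|\phi-\psi\|_{\rm W}.\tag{2}$$

Let $\phi^*$ be the unique fixed point on $\mathcal I$. By iterating Eq. (1), we see that $\phi^*$ is the law of

$$p(u)=\mu_1+\Delta u,\qquad u=\sum_{n\ge0}b_nZ_n,\qquad b_n=\theta r^n,\tag{3}$$

where the $Z_n$ are independent copies of $Z$ at equilibrium.

Let $d=\int w\,\mathrm d\phi^*$ and $c=1-d$ be the frequencies of the contested and uncontested actions. Put $\bar u=\mathrm Eu=\mathrm EZ$. Since $w(p(u))=\eta+qu$, we have $d=\eta+q\bar u$. Also $\bar u\le Ld$, and therefore

$$\eta\le d\le 1/2,\qquad \bar u\le L/2.\tag{4}$$

The exponent that controls the peaks is

$$\alpha=\frac{\log c}{\log(1-\theta)}.$$

## Classes under partial observation

Under complete observation, an individual belongs to class $j+1$ if the last action was a contested one toward a member of class $j$ [5]. Now earlier actions also matter, so this chain must be replaced by a tree.

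A *history* is a finite set $T$ of words over $\{0,1,2,\dots\}$ that contains the empty word and is closed under taking prefixes. The empty word is the focal individual. The word $(n)$ is the recipient of a contested action that the focal individual took $n$ turns before the latest one. The word $(n,m)$ stands in the same relation to $(n)$, and so on. All actions not listed are uncontested. By Eq. (3), the resulting goodness is

$$x_T=\mu_1\sum_{(n_1,\dots,n_l)\in T}(\theta\Delta)^l\,r^{\,n_1+\dots+n_l}.$$

Let $K_j=\{x_T:|T|\le j\}$, with $K_0=\emptyset$. The *class* of a real number $x$ is the least $j$ with $x\in K_j$, or $\infty$ if there is none. For example, the chain $\{\emptyset,(0),(0,0),\dots\}$ with $j$ words gives $\mu_1\sum_{l<j}(\theta\Delta)^l$. At $\theta=1$ this is the $j$-th peak position of [5].

**Lemma 1.** *Each $K_j$ is countable and compact, and its set of accumulation points is $K_{j-1}$. Every finite class is nonempty.*

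*Proof.* Take a sequence of histories of size at most $j$. Along a subsequence, their indicator functions converge pointwise to that of a history $T$. Eventually they contain $T$, and the letter sums of their remaining words tend to infinity. Their values therefore converge to $x_T$, which proves compactness. If the values are distinct, there must be remaining words, so $|T|<j$.

Conversely, adding the word $(n)$ to a history $T$ and letting $n\to\infty$ gives distinct points that converge to $x_T$. Finally, if $K_j=K_{j-1}$, taking accumulation points repeatedly would give $K_1=K_0$, which is false. ∎

Histories can be built by two operations. Let $T^+$ be obtained by adding $1$ to the first letter of every nonempty word of $T$, and let $0S$ be obtained by prefixing $0$ to every word of $S$. Then $T^+$ has value $G_0(x_T)$, and $T^+\cup 0S$ has value $G_1(x_T,x_S)$, where

$$G_0(x)=rx+\theta\mu_1,\qquad G_1(x,y)=rx+\theta\mu_1+\theta\Delta y.$$

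Thus

$$G_0(K_i)\subset K_i,\qquad G_1(K_i\times K_l)\subset K_{i+l}.\tag{5}$$

Every history arises from $\{\emptyset\}$ by finitely many operations. Indeed, a history containing $(0)$ splits into two smaller ones, and any other nontrivial history is $T^+$ for some $T$ with smaller first letters.

## Peaks of the equilibrium state

We call $x$ a *peak* if $\limsup_{\varepsilon\to0}\varepsilon^{-a}\phi^*(B(x,\varepsilon))>0$ for some $a<1$. At a peak, the height of a histogram diverges as a power of the inverse bin width.

**Theorem 1.** *Under SS and SH, $\phi^*$ is absolutely continuous for every $\theta\in(0,1)$. Let $x$ have class $j\in\{1,2,\dots,\infty\}$, and let $0<\varepsilon\le1$.*

1. *If $j\alpha<1$, then $\phi^*(B(x,\varepsilon))\asymp\varepsilon^{j\alpha}$.*
2. *If $j\alpha=1$, then $\phi^*(B(x,\varepsilon))\le C\varepsilon\log(2/\varepsilon)$.*
3. *If $j\alpha>1$, then $\phi^*$ has a continuous density near $x$.*

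*In particular, $x$ is a peak if and only if $\theta>1-c^j$.*

The exponent has a simple meaning. An action taken $n$ turns ago has weight of order $r^n$. Locating an individual within $\varepsilon=r^n$ of $\mu_1$ therefore takes about $n$ consecutive uncontested actions, which have probability $c^n=\varepsilon^\alpha$. A point of class $j$ needs such a record from $j$ individuals. The main task is to show that the other histories, whose contributions overlap, add no larger concentration.

Write $\hat\sigma(t)=\int e^{\mathrm itp}\,\mathrm d\sigma(p)$. Let $\mathcal F_a$ be the set of finite, nonnegative, compactly supported measures with $\hat\sigma(t)=O(|t|^{-a})$ as $|t|\to\infty$. Choose a smooth compactly supported function $\chi$ that equals $w$ on $\mathcal I$. For a signed measure $\sigma$ on $\mathcal I$,

$$\widehat{w\sigma}(t)=\frac1{2\pi}\int\hat\chi(y)\,\hat\sigma(t-y)\,\mathrm dy.\tag{6}$$

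Since $\hat\chi$ decays faster than any power, multiplication by $w$ preserves $\mathcal F_a$ for measures on $\mathcal I$.

**Lemma 2.** $\phi^*\in\mathcal F_\alpha$.

*Proof.* We first obtain some decay and then improve it, a strategy used for other fixed-point equations in [11–13]. Put $\nu=w\phi^*$. Eq. (1) gives

$$|\hat\phi^*(t)|=|\hat\phi^*(rt)|\;|c+\hat\nu(\theta\Delta t)|.\tag{7}$$

The variable $Z$ is zero with probability $c$ and at least $e_2$ with probability $d$. Hence $\phi^*$ is not a point mass. Since it is supported in $[0,1]$, we have $|\hat\phi^*(t)|<1$ for $0<|t|\le1$. The last factor in Eq. (7) is at most $1$, so

$$\sup_{|t|\ge1}|\hat\phi^*(t)|\le\max_{r\le|t|\le1}|\hat\phi^*(t)|=:b<1.$$

Because $\nu-\eta\phi^*$ is nonnegative, $|\hat\nu(t)|\le d-\eta+\eta b$ for $|t|\ge1$. The last factor in Eq. (7) is thus at most $1-\eta(1-b)$ for large $|t|$. Iteration gives $\phi^*\in\mathcal F_\delta$ for some $\delta>0$, and so $\nu\in\mathcal F_\delta$.

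For $r^{-n}\le|t|<r^{-n-1}$, we iterate Eq. (7) again:

$$|\hat\phi^*(t)|\le\prod_{l=1}^{n}(c+Cr^{l\delta})\le c^n\prod_{l\ge1}\Big(1+\frac{C}{c}r^{l\delta}\Big).$$

The infinite product converges, and $c^n=r^{n\alpha}\asymp|t|^{-\alpha}$. ∎

The next lemma separates the classes.

**Lemma 3.** *Put $\rho=r+\theta\lambda<1$. For all $j\ge1$ and $n\ge0$, there is a decomposition $\phi^*=\sigma_1+\dots+\sigma_j$ with $\sigma_i\in\mathcal F_{i\alpha}$, such that each $\sigma_i$ with $i<j$ is supported within distance $\rho^n$ of $K_i$.*

*Proof.* For $n=0$, take $\sigma_1=\phi^*$ and let the other terms be zero. Given a decomposition for $n$, substitute it into $\phi^*=Q\phi^*$:

$$\phi^*=\sum_i c\,(G_0)_*\sigma_i+\sum_{i,l}(G_1)_*(\sigma_i\otimes w\sigma_l).$$

Here a lower asterisk denotes the image measure. The $i$-th term of the first sum lies in $\mathcal F_{i\alpha}$, and we give it index $i$. The Fourier transform of the $(i,l)$-th term of the second sum is a product, so this term lies in $\mathcal F_{(i+l)\alpha}$. We give it index $\min(i+l,j)$.

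By Eq. (5), every term with index $m<j$ is supported within distance $(r+\theta\lambda)\rho^n$ of $K_m$. Collecting terms of equal index completes the induction. ∎

*Proof of Theorem 1.* Suppose $x\notin K_{j-1}$, with $j$ finite. By Lemma 1, $x$ has positive distance from $K_{j-1}$. Lemma 3 with large $n$ shows that near $x$, the measure $\phi^*$ coincides with some $\sigma\in\mathcal F_{j\alpha}$.

If $j\alpha>1$, then $\hat\sigma$ is integrable and $\sigma$ has a continuous density. This proves part 3; for class $\infty$, take any finite $j>1/\alpha$.

The Fejér kernel $\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}(1-\varepsilon|t|)e^{\mathrm ity}\,\mathrm dt$ is nonnegative, and it exceeds $1/2$ for $|y|\le\varepsilon$. This gives Esseen's concentration bound

$$\sigma(B(x,\varepsilon))\le2\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}|\hat\sigma(t)|\,\mathrm dt,$$

which proves the upper bounds in parts 1 and 2. Applied to $\phi^*$, it also excludes atoms. By part 3, the singular part of $\phi^*$ is carried by a countable set, so it is zero.

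For the lower bound, Eq. (3) gives $\phi^*(B(\mu_1,r^n))\ge c^n$, and hence $\phi^*(B(\mu_1,\varepsilon))\ge c\,\varepsilon^\alpha$. Eq. (1) gives

$$\phi^*(B(G_0(x),\varepsilon))\ge c\,\phi^*(B(x,\varepsilon)),$$

$$\phi^*(B(G_1(x,y),\varepsilon))\ge\eta\,\phi^*(B(x,\varepsilon))\,\phi^*(B(y,\varepsilon)).$$

By induction on the construction of $T$, the mass $\phi^*(B(x_T,\varepsilon))$ is at least a positive constant times $\varepsilon^{|T|\alpha}$. Finally, $j\alpha<1$ is equivalent to $c^j>1-\theta$. ∎

### Thresholds for each social norm

The frequency $c$ itself depends on $\theta$. Theorem 1 alone would therefore allow a class to vanish and reappear as $\theta$ decreases. The next theorem excludes this. Its proof is in the Supplementary Information (SI).

**Theorem 2.** *Fix SS or SH, $e_1\in[0,1/2]$ and $e_2\in(0,1/2)$. As $\theta$ runs from $0$ to $1$, the exponent $\alpha$ decreases continuously and strictly from $\infty$ to $0$. Hence there are thresholds $0<\theta_1<\theta_2<\cdots\to1$ such that the points of class $j$ are peaks exactly when $\theta>\theta_j$. They satisfy*

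$$1-(1-\eta)^j\le\theta_j\le1-2^{-j}.$$

*For fixed $j$, as $e_1,e_2\to0$,*

$$\theta_j\sim j\sqrt{\frac{2(e_1+e_2)}{j+2}}\quad\text{under SS},\qquad\theta_j\sim j(e_1+e_2)\quad\text{under SH}.$$

Thus there are no peaks for $\theta\le\theta_1$, and the set of peaks is exactly $K_j$ for $\theta_j<\theta\le\theta_{j+1}$. Table 2 locates the first thresholds at the error rates used in [5].

| Norm | $\theta_1$ | $\theta_2$ | $\theta_3$ |
|---|---|---|---|
| SS | $(0.31,\,0.34)$ | $(0.52,\,0.56)$ | $(0.65,\,0.71)$ |
| SH | $(0.19,\,0.21)$ | $(0.35,\,0.37)$ | $(0.47,\,0.50)$ |

**Table 2.** Intervals containing the thresholds for $e_1=e_2=0.1$ (derived in the SI).

**The case of SS:** The last peak to vanish is at $1-e_2$ and consists of individuals with a long record of cooperation. Class 2 splits into the points $(1-e_2)(1-\theta\lambda r^n)$, $n\ge0$. These are individuals whose record contains one refusal to help a member of class 1, and $n$ is the age of that refusal.

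**The case of SH:** The last peak to vanish is at $e_2$. Class 2 consists of the points $e_2(1+\theta\lambda r^n)$, which approach it from above. For rare errors, each fixed class survives at much lower observation probabilities than under SS.

### Peaks in a finite population

Every image matrix $\{\beta_{ji}\}$ can be reached from every other in exactly $N$ steps, so the finite model converges to a unique stationary law. Let $\pi_N$ be the stationary distribution of the goodness of a random individual. This is the time-averaged histogram of a simulation.

**Theorem 3.** *Fix SS or SH, the parameters $e_1,e_2,\theta$, and a point $x$ of class $j$. For all sufficiently large $N$ and all $\varepsilon\in[4N^{-1/2},1]$,*

$$\pi_N(B(x,\varepsilon))\asymp\varepsilon^{j\alpha}\quad\text{if }j\alpha<1,\qquad\pi_N(B(x,\varepsilon))\le C\varepsilon\log N\quad\text{if }j\alpha\ge1.$$

The proof is in the SI. With $\varepsilon=4N^{-1/2}$, a surviving peak of class $j$ has height of order

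$$N^{(1-j\alpha)/2},$$

whereas the height at any other fixed point is $O(\log N)$. For comparison, the Gaussian peaks of [5] all have height of order $N^{1/2}$.

## Discussion and conclusion

We have determined how the reputation classes of SS and SH depend on observation. Class $j$ remains a peak exactly when missing an interaction is less likely than seeing $j$ uncontested actions in a row. In particular, class 1 always survives if more than half of the population watches. Because $c$ is differentiable in $\theta$ (see SI), the transitions cause no kink in the cooperation rate.

Two lines of mathematical work are close to ours. Glickenstein and Strichartz [14] studied self-similar measures defined through convolutions. Liu [11], Fill and Janson [12] and Leckey [13] obtained densities from stochastic fixed-point equations whose coefficients are independent of the variables they multiply. In that setting, Proposition 3.7 of [13] gives Fourier decay at exponents below the analogue of $\alpha$. In Eq. (1) the coefficient depends on the recipient's goodness. Moreover, global decay does not locate the singularities, and Lemma 3 supplies that step.

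Absolute continuity relies on the recipient's goodness entering the verdict. Under Scoring, which ignores the recipient, the analogue of Eq. (3) is a Bernoulli convolution with ratio $1-\theta$. Such measures also arise in opinion dynamics [15]. They are singular for $\theta>1/2$, and also when $1-\theta=(\sqrt5-1)/2$ [16]. SS and SH have no such exceptional values.

Some questions remain. At $\theta=\theta_j$, we have shown that class $j$ is not a peak, but we have not decided whether the density there is bounded. We have also assumed one common norm and independent observation. It would be interesting to know whether the peaks seen numerically for third-order norms [7] are lost in a similar sequence.

## Supplementary Information

### Proof of Theorem 2

We express $\mathrm d\bar u/\mathrm d\theta$ through an auxiliary function $U$, and then bound $U''$ for each norm. A dot denotes $\mathrm d/\mathrm d\theta$, and $\|\cdot\|$ is the supremum norm on $[0,L]$.

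**An auxiliary function.** Put $g(u)=w(p(u))=\eta+qu$ and $s=\sum_nb_n^2=(1-r)/(1+r)$. On $[0,L]$,

$$qp+\lambda g\le\gamma,\quad\text{with equality under SS.}\tag{S1}$$

Let $J$ be independent of the $Z_n$, with $\Pr(J=n)=b_n$. For $z\in[0,L]$ put

$$Y_z=b_Jz+\sum_{n\ne J}b_nZ_n\in[0,L],\qquad\text{so that}\quad \mathrm EY_z=sz+(1-s)\bar u.$$

For $k\in C^1[0,L]$ define

$$v(z)=\int_0^zk,\qquad U(u)=u+g(u)\,v(p(u)),\qquad(\mathcal Tk)(z)=\mathrm E\,U'(Y_z).$$

Then

$$U'=1+qv(p)+\Delta g\,k(p),\qquad U''=2q\Delta\,k(p)+\lambda^2g\,k'(p),\qquad(\mathcal Tk)'(z)=\mathrm E[b_JU''(Y_z)].\tag{S2}$$

The linear part $\mathcal T_0$ of $\mathcal T$ satisfies $\|\mathcal T_0k\|\le\gamma\|k\|$ and $\|(\mathcal T_0k)'\|\le s(2\|k\|+\|k'\|)$. So $\mathcal T$ is a contraction in the norm $\|k\|+\epsilon\|k'\|$ for small $\epsilon>0$. Its fixed point lies in every nonempty closed invariant set. Except when checking invariance, we let $k,v,U$ refer to this fixed point.

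**The derivative of $\bar u$.** Mark quantities at $\theta+\delta$ with a tilde, but keep $U$ and $v$ fixed. Changing $\theta$ moves Eq. (1) by at most $|\delta|$. By Eq. (2), we can therefore choose independent, identically distributed pairs $(Z_n,\tilde Z_n)$ with $\mathrm E|Z_n-\tilde Z_n|=O(\delta)$. The definition of $U$ gives

$$\mathrm EU(u)=\bar u+\mathrm Ev(Z),\qquad\mathrm EU(\tilde u)=\mathrm E\tilde u+\mathrm Ev(\tilde Z).$$

We pass from $u$ to $\tilde u$ by Lindeberg's method, replacing one variable at a time. The $n$-th replacement changes $\mathrm EU$ by

$$b_n\,\mathrm E\int_{Z_n}^{\tilde Z_n}U'(S_n+b_nz)\,\mathrm dz.$$

Here $S_n$ is independent of $(Z_n,\tilde Z_n)$ and differs from $\sum_{m\ne n}b_mZ_m$ by $O(\delta)$ in $L^1$. Since $U'$ is Lipschitz and $\mathcal Tk=k$, these changes sum to $\mathrm Ev(\tilde Z)-\mathrm Ev(Z)+O(\delta^2)$.

Replacing the weights $b_n$ then adds $\delta\sum_n\dot b_n\mathrm E[U'(u)Z_n]+O(\delta^2)$. The terms with $v$ cancel, so $\bar u$ is differentiable. Using $b_n=r^n-r^{n+1}$, we obtain

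$$\dot{\bar u}=\sum_{n\ge0}(n+1)r^n\,\mathrm E[U'(u)(Z_n-Z_{n+1})].$$

Suppose $U''\le M$ with $M\ge0$. Let $u^{(n)}$ be $u$ with $Z_n$ and $Z_{n+1}$ exchanged, so that $u-u^{(n)}=\theta^2r^n(Z_n-Z_{n+1})$. The last expectation equals

$$\tfrac12\mathrm E\big[(U'(u)-U'(u^{(n)}))(Z_n-Z_{n+1})\big]\le M\theta^2r^n\operatorname{Var}Z.$$

Also $\operatorname{Var}Z\le\bar u(L-\bar u)\le L^2dc$, because $\bar u\le Ld\le L/2$. Summing over $n$ gives $\dot d\le ML^2dc/(1+r)^2$. With $\tau=-\log r$, and since $-\log c\ge d$,

$$\frac{\dot\alpha}{\alpha}\le\frac{ML^2}{(1+r)^2}-\frac1{r\tau}.\tag{S3}$$

**The case of SH.** Let $H$ be the affine function with $H(0)=\min(5,6-5q)$ and $H(1/2)=5$. Put $\bar k(z)=H(sz+(1-s)/4)$. We show that the set $\{0\le k\le\bar k\}$ is invariant.

For $k$ in this set,

$$0\le U'\le1+q\int_0^{p}\bar k+\lambda g\,\bar k(p).$$

The right side is convex and nondecreasing in $u$. At $u=1/2$ it is at most

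$$1+\frac q4(H(0)+5)+\frac52\le5,$$

because $q(11-5q)\le6$. At $u=0$ it is therefore at most $5$. There it is also at most $1+5(qe_2+\lambda\eta)\le1+10\eta=6-5q$. By convexity, $U'\le H$. Since $\bar u\le1/4$, it follows that $0\le\mathcal Tk\le\bar k$.

Thus the fixed point satisfies $0\le k\le5$. Eq. (S2) gives $\max U''\le10+\frac s2\max(\max U'',0)$, so we may take

$$M=\frac{20}{2-s}=\frac{20(1+r)}{1+3r}.$$

The right side of Eq. (S3) is then negative if $5\tau<e^\tau+4+3r$. This holds because $e^\tau-5\tau\ge5-5\log5>-4$.

**The case of SS.** We first prove

$$k(z)\ge-2z\qquad(0\le z\le1).\tag{S4}$$

Suppose $s\le1/3$. From $\|k'\|\le s(2\|k\|+\|k'\|)$ we get $\|k'\|\le\|k\|$. From $k\ge1-\gamma\|k\|>-\|k\|$ we get $\max k=\|k\|$. Hence $k\ge0$.

Now suppose $s>1/3$. Put $\xi=qs$ and $\omega=\eta+q(1-s)\bar u$, so that $\mathrm Eg(Y_z)=\omega+\xi z$. Eq. (4) gives $2\omega+\xi\le1$. The function $gp$ is concave and $p(\bar u)\le1-\bar u$, so $\bar u=\mathrm E[g(u)p(u)]\le(\eta+q\bar u)(1-\bar u)$. Equivalently,

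$$3\eta\bar u+q\bar u^2\le\eta.\tag{S5}$$

This inequality holds for every $\theta$. In the present case it yields

$$2\omega^2\le2\eta^2+\tfrac89q(3\eta\bar u+q\bar u^2)\le\eta.$$

Define

$$\Lambda=\min\Big\{\frac1\omega,\frac3{\omega+\xi}\Big\}\ge2,\qquad\bar v(z)=z\,[1+2\omega+\Lambda(1-\omega-\xi z)].$$

The closed set

$$\{k:\ -2z\le k(z)\le\Lambda\ \text{ and }\ 0\le v(z)\le\bar v(z)\text{ for all }z\}$$

contains $0$. We check its invariance in three steps.

*(i) The lower bound on $\mathcal Tk$.* By Eq. (S2), $\mathcal Tk(z)\ge1-\Lambda(\omega+\xi z)$. This affine function is at least $0$ at $z=0$ and at least $-2$ at $z=1$. Hence $\mathcal Tk(z)\ge-2z$.

*(ii) The bounds on its integral.* For $z>0$,

$$\frac1z\int_0^z\mathcal Tk=\mathrm E\,\frac{U(Y_z)-U(Y_0)}{Y_z-Y_0}=1+\mathrm E\big[q\,v(p(Y_z))-\lambda g(Y_0)\,k_{\rm av}\big],$$

where $k_{\rm av}\in[-2,\Lambda]$ is the average of $k$ between $p(Y_z)$ and $p(Y_0)$. This is at least $1-\Lambda\omega\ge0$. It is at most $\bar v(z)/z$, because $qv(p)\le\Lambda qp\le\Lambda(1-g)$.

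*(iii) The upper bound on $\mathcal Tk$.* We have $U'\le1+qv(p)+2\lambda gp$.

If $\Lambda=1/\omega$, Eq. (S1) gives $U'\le1+\Lambda\gamma-(\Lambda-2)\lambda g$. Thus $\mathcal Tk\le\Lambda\gamma+1-\lambda+2\omega$. This is at most $\Lambda$, because

$$\Lambda(1-\gamma)=\frac\eta\omega+\frac{\Lambda(1-\lambda)}2\ge2\omega+1-\lambda.$$

Otherwise $2\omega<\xi$, so $\omega\le1/4$, $\Lambda\ge3$ and $\Lambda\xi=3-\Lambda\omega$. For $0\le p\le1$,

$$\begin{aligned}\Lambda-1-\bar v(p)-2p(1-p)&=(\Lambda-3)(1-p)+2-6p+5p^2+\omega p\,[\Lambda(1-p)-2]\\&\ge2-6p+5p^2+\omega p(1-3p).\end{aligned}$$

The last expression is affine in $\omega$. At $\omega=0$ and $\omega=1/4$ it is a quadratic in $p$ with discriminant $-4$ and $-15/16$, respectively. It is therefore positive. Eq. (S1) also gives $\lambda g\le\eta+q(1-p)$, and so

$$U'\le1+2\eta+q\,[\bar v(p)+2p(1-p)]\le2-q+q(\Lambda-1)\le\Lambda.$$

This completes the proof of Eq. (S4).

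Let $M_0=\max(\max U'',0)$. By Eqs. (S1), (S2) and (S4),

$$U''\le4qp+\lambda gM_0\le\gamma\max(4,M_0).$$

Hence we may take $M=4$. The right side of Eq. (S3) is then negative if $4\tau<e^\tau+2+r$. This holds because $e^\tau-4\tau\ge4-4\log4>-2$.

**The thresholds.** We have shown that $\dot\alpha<0$ for both norms. Eq. (4) gives the limits of $\alpha$. Define $\theta_j$ by $\alpha(\theta_j)=1/j$. Then

$$\theta_j=1-(1-d)^j,$$

with $d$ evaluated at $\theta_j$, and Eq. (4) gives the stated bounds. For the asymptotics we use

$$\bar u=\mathrm E[g(u)p(u)]=\eta\mu_1+(q\mu_1+\eta\Delta)\bar u+q\Delta\,\mathrm Eu^2,\qquad\mathrm Eu^2=\bar u^2+s\operatorname{Var}Z.\tag{S6}$$

Let $e_1,e_2\to0$, so that $\eta\sim e_1+e_2$, and note that $e_2\le\eta$.

Under SH, $\bar u\le\mathrm E(\eta+u)^2\le\eta^2+2\eta\bar u+\bar u/2$. Thus $\bar u=O(\eta^2)$ uniformly in $\theta$, and $\theta_j\sim j\eta$.

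Under SS, Eq. (S5) gives $\bar u=O(\sqrt\eta)$, and Eq. (S6) then gives $\mathrm Eu^2\sim\eta$, both uniformly in $\theta$. Moreover,

$$\mathrm E[Z(1-Z)]=\mathrm E[gp(1-p)]\le\mathrm E(\eta+u)^2=O(\eta).$$

Hence both $\operatorname{Var}Z$ and $d$ equal $\bar u+O(\eta)$. At $\theta=\theta_j$ we have $s\sim\theta_j/2\sim jd/2$, so $(1+j/2)\bar u^2\sim\eta$. Therefore $\theta_j\sim j\sqrt{2\eta/(j+2)}$. ∎

**Derivation of Table 2.** Let $e_1=e_2=0.1$, so that $d=0.18+0.64\bar u$.

Under SS, Eq. (S6) reads $0.568\bar u+0.512\,\mathrm Eu^2=0.162$, with $\bar u^2\le\mathrm Eu^2\le(1-s)\bar u^2+0.9s\bar u$. The first inequality gives $d\le0.331$. Thus $s\le0.2,\,0.39,\,0.54$ at $\theta_1,\theta_2,\theta_3$. The second then gives $d\ge0.318,\,0.3079,\,0.300$, respectively.

Under SH, Eq. (S6) reads $0.792\bar u=0.018+0.512\,\mathrm Eu^2$, with $\bar u^2\le\mathrm Eu^2\le\bar u/2$. Hence $0.194\le d\le0.202$.

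### Proof of Theorem 3

Since the chain converges from any initial law, we may start with independent fair opinions. Define numbers $\bar p_i(n)\in\mathcal I$ by $\bar p_i(0)=1/2$ and by Eq. (1), applied with the donor, recipient and action that actually occur. Let $\phi_n$ be their empirical distribution. Let $\mathcal H_n$ be the record of donors, recipients and actions in the first $n$ steps.

**Step 1: Individual opinions.** We show that for every observer $o$ and every $n$,

$$\frac1N\sum_i\mathrm E\,\big|\mathrm E[\beta_{oi}(n)\mid\mathcal H_n]-\bar p_i(n)\big|\le\frac CN.\tag{S7}$$

In each step, give $o$ an independent instruction: keep the old opinion, apply the norm without error, write "good", or write "bad". The probabilities $r,\ \theta\lambda,\ \theta e_2,\ \theta e_2$ reproduce the model.

An opinion $\beta_{oi}(n)$ can be traced backward along a path, as in the duality for the voter model. The path starts at $i$. Whenever its position is the donor, it reads the instruction of $o$. It stays on "keep", moves to the recipient on "apply", and otherwise stops. At time $0$ it reads the initial opinion. The values read and $\mathcal H_n$ determine $\beta_{oi}(n)$.

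Reveal all donors, recipients and action errors, and the instructions and initial opinions of everyone except $o$. Also reveal the variables read by the paths of the opinions that $o$ has used as a donor. By induction on the step, this information determines $\mathcal H_n$. Each variable of $o$ was selected for reading using only information already revealed, so the unread variables retain their independent original laws.

If we resample the revealed variables of $o$ while holding $\mathcal H_n$ fixed, the path from $i$ returns "good" with probability exactly $\bar p_i(n)$. Resampling changes nothing unless this path meets a revealed path. The left side of Eq. (S7) is thus at most the probability of such a meeting for a uniform $i$.

Put $a=2\theta e_2$. The path from $i$ survives back to time $m$ with probability $(1-a/N)^{n-m}$, and its position is then uniform. The donor in step $m$ is $o$ with probability $1/N$. In that case a revealed path starts from the recipient at time $m-1$, and the two paths coincide at that time with probability at most $2/N$.

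While the paths are apart, each step joins them with probability at most $2/N^2$ and stops one of them with probability $2a/N$. So they join later with probability at most $1/(aN)$. The total probability is at most

$$\sum_{m\le n}\Big(1-\frac aN\Big)^{n-m}\frac1N\cdot\frac3{aN}\le\frac3{a^2N}.$$

**Step 2: The empirical distribution.** Write $\phi(F)=\int F\,\mathrm d\phi$, and let $|F|\le1$. Then

$$\phi_{n+1}(F)=\Big(1-\frac1N\Big)\phi_n(F)+\frac1N\big[(Q\phi_n)(F)+\zeta_n+\zeta'_{n+1}\big].$$

Here $\mathrm E|\zeta_n|\le C/N$ by Eq. (S7), and the $\zeta'_n$ are uniformly bounded martingale differences for $\mathcal H_n$. Solving this recursion and using their orthogonality gives

$$\mathrm E|(\phi_n-\phi^*)(F)|\le2\Big(1-\frac1N\Big)^n+\sum_{m<n}\frac1N\Big(1-\frac1N\Big)^{n-1-m}\mathrm E|(Q\phi_m-\phi^*)(F)|+\frac C{\sqrt N}.\tag{S8}$$

Take $F=\mathbf 1_{(-\infty,y]}$ and integrate over $y\in[0,1]$. Eq. (2) then gives

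$$\limsup_n\mathrm E\|\phi_n-\phi^*\|_{\rm W}\le CN^{-1/2}.$$

**Step 3: Fine scales.** Put

$$\mathcal E(t)=\limsup_n\mathrm E|\hat\phi_n(t)-\hat\phi^*(t)|,\qquad A=\sup_t\frac{\mathcal E(t)}{\log(2+|t|)}<\infty.$$

Step 2 gives $\mathcal E(t)\le C|t|N^{-1/2}$. For large $|t|$ we use

$$\widehat{Q\phi}(t)=e^{\mathrm i\theta\mu_1t}\,\hat\phi(rt)\,\Psi_\phi(\theta\Delta t),\qquad\Psi_\phi(t)=1-\widehat{w\phi}(0)+\widehat{w\phi}(t).$$

The function $\Psi_\phi$ is the characteristic function of $Z$, so $|\Psi_\phi|\le1$. Hence

$$|\widehat{Q\phi_n}(t)-\hat\phi^*(t)|\le|(\hat\phi_n-\hat\phi^*)(rt)|+|\hat\phi^*(rt)|\,|(\Psi_{\phi_n}-\Psi_{\phi^*})(\theta\Delta t)|.$$

By Eq. (6) and Fatou's lemma, the expectation of the last factor has upper limit at most $CA\log(2+|t|)$. Lemma 2 and Eq. (S8) now give

$$\mathcal E(t)\le\mathcal E(rt)+CA|t|^{-\alpha/2}+CN^{-1/2}\qquad(|t|\ge1).$$

Iterate until the argument has absolute value at most $t_0\ge1$. For every $t$,

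$$\mathcal E(t)\le Ct_0N^{-1/2}+CAt_0^{-\alpha/2}+CN^{-1/2}\log(2+|t|).$$

Choosing $t_0$ large, independently of $N$, yields $A\le CN^{-1/2}$.

Apply Fourier inversion to a smooth bump that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, translated to $x$ and rescaled. Put $\delta_N=N^{-1/2}\log N$. For every $y\ge N^{-1/2}$, all limit points of $\mathrm E\phi_n(B(x,y))$ as $n\to\infty$ then lie between

$$\phi^*(B(x,y/2))-C\delta_N\quad\text{and}\quad\phi^*(B(x,2y))+C\delta_N.\tag{S9}$$

**Step 4: The actual goodness.** Given $\mathcal H_n$, the rows of the image matrix are independent. To see this, fix a record and compute each row as if that record occurred. Given the donors and recipients, the record occurs exactly when each individual's recorded actions agree with his or her own row and action errors. These conditions involve disjoint sets of independent variables.

Hoeffding's inequality [17] for averages of independent variables in $[0,1]$ therefore gives

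$$\Pr\big(|p_i-\mathrm E[p_i\mid\mathcal H_n]|>lN^{-1/2}\,\big|\,\mathcal H_n\big)\le2e^{-2l^2}.$$

Let $i$ be uniform. By Eq. (S7) and Markov's inequality, $|\mathrm E[p_i\mid\mathcal H_n]-\bar p_i|\le N^{-1/2}$ outside an event of probability at most $CN^{-1/2}$, determined by $i$ and $\mathcal H_n$.

Let $\varepsilon\ge4N^{-1/2}$. Outside that event, $|p_i-\bar p_i|\le\varepsilon/2$ has conditional probability at least $1/2$. For each integer $l\ge1$, $|p_i-\bar p_i|>l\varepsilon$ has conditional probability at most $2e^{-2l^2}$. Letting $n\to\infty$ and using Eq. (S9), we obtain

$$\tfrac12\phi^*(B(x,\varepsilon/4))-C\delta_N\le\pi_N(B(x,\varepsilon))\le\sum_{l\ge0}2e^{-2l^2}\phi^*\big(B(x,2(l+2)\varepsilon)\big)+C\delta_N.$$

If $j\alpha<1$, then $\delta_N/\varepsilon^{j\alpha}\to0$ uniformly over the allowed $\varepsilon$, and Theorem 1 gives the first claim. If $j\alpha\ge1$, Theorem 1 and $\delta_N\le\varepsilon\log N$ give the second. ∎
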